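# Fuzzy backpropagation in fully connected networks: an exact condition for global convergence and width-independent error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Stoeva and Nikov for the fuzzy backpropagation (FBP) algorithm concerns training patterns with a common target. We treat arbitrary finite training sets, for fully connected single output networks of any depth and constant learning rates $0<\eta\le1$. For any order of presentation in which every pattern recurs, FBP converges from all initial weights if and only if the targets are the projections of one number onto the input ranges of the patterns. Otherwise it fails on a nonempty open set of initial weights. Under this condition, the number of corrections at $\eta=1$ is finite and explicitly bounded. For $\eta<1$ the sum of all errors is then bounded independently of the layer widths and of the number of patterns, by $8/\eta$ for one hidden layer and $\eta\le1/2$. For every training set and $\eta<1$, the worst-case limiting error lies between an explicit number $\Gamma$ and $\Gamma/(1-\eta)$, and the factor $1/(1-\eta)$ is sharp. In hierarchies that are not fully connected, FBP can cycle at every constant rate $0<\eta\le1$ even with a common target. There, under the same condition, training by epochs with vanishing, nonsummable rates drives the error to zero.

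**Keywords:** Neural networks, Sugeno integral, learning algorithm, convergence conditions, error bounds.

## 1. Introduction

Neural networks that aggregate by the fuzzy integral of Sugeno [1] are natural models for multicriteria evaluation, because the criteria need not be independent. Stoeva and Nikov [2] introduced the fuzzy backpropagation (FBP) algorithm to train them. Their convergence theorem is stated for one hidden layer, one output, and patterns sharing one target. Its condition is that the target lie between the smallest and the largest input of each pattern. The argument for several patterns treats each pattern separately, so it does not control the damage that a correction for one pattern does to another. It gives no bound on the speed of learning.

The closest later work is that of Nikov and Stoeva [3]. It computes the net function in polynomial time. It also gives convergence conditions for different targets, and for multiple outputs with equivalued target vectors. Finite convergence of a fuzzy perceptron is proved in [4] for separable data in dimension two, and under stronger conditions in higher dimensions. Fitting one max-min layer amounts to solving fuzzy relational equations [5]. Other training rules for that problem appear in [6, 7], and direct methods for weight matrices and Sugeno capacities in [8, 9].

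We leave FBP unchanged and prove the following for fully connected single output networks of any depth.

- For every training set and $\eta<1$, we give a cumulative error bound independent of width and of the number of patterns. We also determine the worst-case limiting error within the sharp factor $1/(1-\eta)$ (Theorem 1).
- For arbitrary targets and $0<\eta\le1$, we give a necessary and sufficient condition for convergence from all initial weights (Theorem 3). Under this condition we bound the number of corrections at $\eta=1$ (Theorem 2).

Multiple outputs and general hierarchies are treated afterwards.

We know [3] only through its abstract, so we do not compare hypotheses in detail. However, Theorem 3 is an equivalence. In its setting, every condition that guarantees convergence from all initial weights must imply ours. We know of no earlier counterpart of the quantitative bounds.

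Charging errors to a decreasing potential is an idea from perceptron theory [10]. The observation that the weight responsible for an error does not overshoot the target underlies Lemma 2 of [2]. The other weights can overshoot, and our potential is designed to control them.

## 2. Description and analysis of the algorithm

### 2.1 Fuzzy backpropagation algorithm

We write $\vee$ for maximum, $\wedge$ for minimum, and $z^+=z\vee0$. The network has $n_0$ inputs and $L\ge1$ layers of $n_1,\dots,n_L$ neurons, with $n_L=1$. Each neuron receives all values of the preceding layer. Inputs, targets and weights lie in $[0,1]$. As in the proofs of [2], the activation function is the identity.

Consider a neuron with incoming values $z_j$ and weights $w_j$. Its fuzzy measure assigns to a nonempty proper set of inputs the largest weight in the set, and assigns $1$ to the whole set. In the Sugeno integral, the term of a proper set is dominated by the term of its element of largest weight. The activation is therefore

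$$a=\Big(\bigwedge_j z_j\Big)\vee\bigvee_j(w_j\wedge z_j).\tag{1}$$

A lower or upper bar denotes the least or greatest component of a vector. From (1),

$$\underline z\le a\le\overline z,\qquad a>\underline z\ \Rightarrow\ a\le\overline w,\qquad a<\overline z\ \Rightarrow\ a\ge\underline w.\tag{2}$$

Also, $a$ equals one of the $z_j$ or one of the $w_j$. Changing every network weight by at most $\theta$ changes every activation by at most $\theta$.

The training patterns are $(x^m,t^m)$, $m=1,\dots,M$. At step $s$ one pattern $(x,t)$ is presented, and the activations $a_v$ and the network output $y$ are computed. Put $e_s=|y-t|$ and $\delta_v=|a_v-t|$. The rule of [2], with learning rate $\eta\in(0,1]$, is as follows.

- **Case $y=t$:** nothing changes.
- **Case $y>t$ (down step):** each weight $w>t$ of each neuron $v$ becomes $0\vee(w-\eta\delta_v)$.
- **Case $y<t$ (up step):** each weight $w<t$ of each neuron $v$ becomes $1\wedge(w+\eta\delta_v)$.

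An order of presentation is *fair* if every pattern occurs infinitely often.

### 2.2 The training set and the effect of one step

Let $\pi_m(c)=\underline x^m\vee(c\wedge\overline x^m)$ be the projection of $c$ onto $[\underline x^m,\overline x^m]$. It is nondecreasing and 1-Lipschitz. Our convergence condition is

$$\text{there is }c\in[0,1]\text{ such that }t^m=\pi_m(c)\text{ for all }m.\tag{C}$$

For example, the targets $0.3,\,0.5,\,0.7$ with input ranges $[0.1,0.3]$, $[0.2,0.9]$, $[0.7,1]$ satisfy (C).

With $\min\emptyset=1$ and $\max\emptyset=0$, define

$$\alpha=\min\{t^m:t^m<\overline x^m\},\qquad \beta=\max\{t^m:t^m>\underline x^m\},$$

$$\Gamma=\max_m\big(|t^m-\pi_m(\alpha)|\vee|t^m-\pi_m(\beta)|\big).$$

These numbers are computable in linear time. Since $\underline x\le y\le\overline x$, down steps have $t\ge\alpha$ and up steps have $t\le\beta$.

**Lemma 1.** The following are equivalent:

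(i) condition (C) holds;

(ii) $\beta\le\alpha$ and $t^m\in[\underline x^m,\overline x^m]$ for all $m$;

(iii) $\Gamma=0$.

In that case (C) holds with $c=\beta$. Moreover, whenever $\beta\le\alpha$, we have $\Gamma=\max_m|t^m-\pi_m(t^m)|$.

**Proof.** Assume (C). Each target lies in its range. If $t^m<\overline x^m$, then $c\le t^m$. Hence $c\le\alpha$, and likewise $c\ge\beta$. This gives (ii).

Now let $c$ be any number with $\beta\le c\le\alpha$. If $t^m<\overline x^m$, then $c\le t^m$; otherwise $\pi_m(t^m)=\overline x^m$. In both cases $\pi_m(c)\le\pi_m(t^m)$. The reverse inequality is symmetric. This proves the last assertion and (ii)$\Rightarrow$(iii). Finally, (iii) gives (C) with $c=\beta$. ∎

For a common target, (ii) is exactly the condition of [2].

Put $p=\alpha\wedge\beta$ and $q=\beta$. We use only that $p\le q$, $p\le\alpha$, $q\ge\beta$, and that $\pi_m(p)$ and $\pi_m(q)$ are within $\Gamma$ of $t^m$. For a parameter $r\ge0$ let $\rho=\Gamma+r$. For each neuron define

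$$U=(\overline w-q-r)^+,\qquad V=(p-r-\underline w)^+,\qquad R=U\vee V,\qquad \Phi=U+V+R.$$

Then $U+V\le1$ and $0\le\Phi\le2$. In a given step write $h=\eta\delta$ and $d=(\delta-\rho)^+$. Primes denote values after the step, and $\pi$ is the projection for the current pattern.

In a down step a neuron is called

- *active* if $a>t$ and $a>\underline z$;
- *forced* if $a=\underline z>t$;
- *passive* if $a\le t$.

For up steps, reverse the inequalities and replace $\underline z$ by $\overline z$. The reflection $z\mapsto1-z$ preserves (2) and the update rule. Each estimate below for down steps therefore holds for up steps, with $U$ and $V$ exchanged.

**Lemma 2.** In a down step:

(i) every neuron has $U'\le U$ and $V'\le V\vee(h-r)$;

(ii) an active neuron has $d\le U$ and $U'=(U-h)^+\le U-\eta d$;

(iii) a passive neuron has $d\le V$.

**Proof.** (i) No weight increases, and a weight that moves ends at or above $t-h\ge p-h$.

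(ii) By (2),
$$a\le\overline w\wedge\overline x\le\pi(\overline w)\le\pi(q)+(\overline w-q)^+\le t+\Gamma+r+U.$$
Hence $d\le U$. The largest weight exceeds $t$, and $\overline w-h\ge a-\delta=t$. So the new largest weight is $\overline w-h$, and $U'=(U-h)^+$. Both $h$ and $U$ are at least $\eta d$, which gives the last inequality.

(iii) Full connection gives $\overline z\ge y>t\ge a$. By (2),
$$a\ge\underline w\vee\underline x\ge\pi(\underline w)\ge\pi(p)-(p-\underline w)^+\ge t-\Gamma-r-V.\qquad∎$$

The next lemma shows that only a forced neuron can increase its potential.

**Lemma 3.** Suppose that either $\eta<1$ and $r=\eta\Gamma/(1-\eta)$, or $\Gamma=r=0$. Put $\kappa=\eta\wedge(1-\eta)$. In a down step:

(i) an active neuron has $\Phi'\le\Phi-\kappa d$ and $R'\le R$;

(ii) a forced neuron has $\Phi'\le\Phi+2\eta d$;

(iii) a passive neuron has $\Phi'\le\Phi$ and $R'\le R$, and if $\Gamma=0$ it has $\Phi-\Phi'\ge h\wedge U$.

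**Proof.** In both cases $r=\eta\rho$, so $h-r\le\eta d$. Lemma 2(i) gives $U'\le U$ and $V'\le V\vee\eta d$. This proves (ii).

For (i), recall that $U'\le U-\eta d$. If $V\ge\eta d$, then $V'\le V$ and the claim follows. Otherwise $V<\eta d\le U$. Then $R=U$ and $U'+V'\le U$. Since $d\le U$,
$$R'\le(U-\eta d)\vee\eta d\le U-\kappa d,$$
and the claim follows again.

For (iii), $d\le V$ gives $V'\le V$, which proves the first two inequalities. Now let $\Gamma=0$, so that $p=q=c$, where $c=\beta$. We may assume $\delta>0$. Then $\underline x\le a<t=\pi(c)$, which implies $t\le c$. A down step has $t\ge c$, so $t=c$. Thus every weight above $c$ is lowered, and $U'=(U-h)^+$. ∎

### 2.3 Necessary and sufficient condition for convergence for single output networks

**Definition 1.** FBP *converges* if the weights tend to a limit at which the network output is $t^m$ on $x^m$ for every $m$. It *converges finitely* if this limit is reached after finitely many steps.

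The definition in [2] is finite convergence. The distinction is needed: for $\eta<1$, finite convergence can fail for a single pattern satisfying the condition of [2] (Section 3.1).

#### 2.3.1 Error bounds in case of arbitrary training patterns

For a given network and training set, let $E(\eta)$ be the supremum of $\limsup_s e_s$ over all initial weights and all fair orders.

**Theorem 1.** Let $0<\eta<1$ and $\kappa=\eta\wedge(1-\eta)$. For every training set, every order and all initial weights,

$$\sum_s\Big(e_s-\frac{\Gamma}{1-\eta}\Big)^+\le B:=\frac2\kappa\,\min\Big\{n_1,\ \sum_{i=0}^{L-1}\Big(1+\frac{2\eta}\kappa\Big)^i\Big\}.\tag{3}$$

Moreover,

$$\Gamma\le E(\eta)\le\frac{\Gamma}{1-\eta}.\tag{4}$$

For $\eta\le1/2$ we get $B\le(3^L-1)/\eta$, which is $8/\eta$ for one hidden layer. Under (C), an error goal $\varepsilon$ is missed in at most $B/\varepsilon$ steps.

**Proof.** Take $r=\eta\Gamma/(1-\eta)$, so that $\rho=\Gamma/(1-\eta)$. We exhibit two nonnegative potentials, each of which drops by at least $\kappa(e_s-\rho)^+$ in step $s$. It suffices to consider a down step.

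Let $\underline a^{(l)}$ be the least value in layer $l$, with $\underline a^{(0)}=\underline x$. Put $b_l=(\underline a^{(l)}-t-\rho)^+$. By (2) and $\underline x\le\pi(q)\le t+\Gamma$,
$$0=b_0\le b_1\le\dots\le b_L=(e_s-\rho)^+.$$
A forced neuron of layer $l$ has $d=b_{l-1}$.

*First potential.* Since $b_0=0$, Lemma 3 shows that no first-layer neuron increases its $\Phi$. If $b_L>0$, some first-layer neuron has $a\ge y>t+\rho\ge\underline x$. This neuron is active and has $d\ge b_L$. So the sum of $\Phi$ over the first layer drops by at least $\kappa b_L$. Initially this sum is at most $2n_1$.

*Second potential.* Let $\Phi^{(l)}$ be the largest $\Phi$ in layer $l$. If $b_l>b_{l-1}$, every neuron of layer $l$ is active with $d\ge b_l$, so $\Phi^{(l)}$ drops by at least $\kappa b_l$. If $b_l=b_{l-1}$, then $\Phi^{(l)}$ rises by at most $2\eta b_l$. Put
$$\lambda_l=(1+2\eta/\kappa)^{L-l},\qquad \Psi=\sum_{l=1}^L\lambda_l\Phi^{(l)}.$$
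Summing the geometric series gives $\kappa\lambda_l=\kappa+2\eta\sum_{k=l+1}^L\lambda_k$.

Layers with $b_l=0$ do not increase $\Psi$. Divide the other layers into maximal blocks on which $b_l$ is constant. A block with value $b$ that begins at layer $l$ changes $\Psi$ by at most
$$-\kappa\lambda_lb+2\eta b\sum_{k=l+1}^L\lambda_k=-\kappa b.$$
Hence $\Psi$ drops by at least $\kappa b_L$. Initially $\Psi\le2\sum_l\lambda_l$. Summing over the steps proves (3), and with it the upper bound in (4).

*Lower bound.* If $\beta\le\alpha$, Lemma 1 shows that some target is at distance $\Gamma$ from its input range. Each presentation of that pattern has error at least $\Gamma$.

Let $\alpha<\beta$. Since $\pi_m(\alpha)\le\pi_m(\beta)$, some $m$ satisfies $\Gamma=t^m-\pi_m(\alpha)$ or $\Gamma=\pi_m(\beta)-t^m$. We treat the first case; the second is symmetric. Start with all first-layer weights equal to one value $w$. Then all activations equal $\pi(w)$, and these weights remain equal.

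Present repeatedly a pattern with $t=\alpha<\overline x$. While $w>\alpha$, each step lowers $w$ by at least $\eta((w\wedge\overline x)-\alpha)$. If $w\le\alpha$, only an up step can move it. In such a step $w\le y<\alpha$, so $w'\le\alpha$. Thus, from any $w$ and for any $k\ge1$, we reach $w\le\alpha+1/k$ in finitely many steps.

At that moment present pattern $m$. Its error is at least $\Gamma-1/k$. Then present every pattern once, and repeat with $k+1$. The resulting order is fair, and $\limsup e_s\ge\Gamma$. ∎

#### 2.3.2 Finite convergence in case of unit learning rate

At $\eta=1$ we have $\kappa=0$, and another argument is required. Let $Z$ consist of $0$, $1$ and all input and target values of the training set. Let $\gamma$ be the least distance between distinct elements of $Z$.

**Theorem 2.** Let $\eta=1$ and let (C) hold. For every order and all initial weights, the number of steps with $e_s\ne0$ is less than
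$$n_1(n_0+1)\Big(n_0+1+\frac3\gamma\Big).$$

**Proof.** Take $r=0$ and $c=\beta\in Z$, so that $p=q=c$ and $d=\delta$. Down steps move only weights above $c$, and up steps move only weights below $c$. A weight equal to $c$ never moves.

No first-layer neuron is ever forced, and in every step with $e_s\ne0$ some first-layer neuron is active. Fix a first-layer neuron. We count the steps in which it is active. By Lemma 3, its $\Phi$ and $R$ never increase. If it is active and $a$ equals one of its weights, that weight moves exactly to $t$. We then say that the weight *lands*.

*Special steps.* Call a step *special* if the neuron is active, $t=c$, and $\Phi-\Phi'<\delta$. In an active down step,
$$U\ge\delta,\qquad U'=U-\delta,\qquad V'\le V\vee\delta.$$
If $V\ge\delta$, then $U+V$ drops by at least $\delta$. If $V<\delta$ and $U\ge2\delta$, then $R$ drops by $\delta$ and $U+V$ does not rise. So a special down step has $V<\delta\le U<2\delta$.

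In such a step $U'<\delta$. Also $V'<\delta$, because the moved weights were strictly above $c$. Hence every special step, down or up, satisfies
$$R'<\delta\le R.$$
It follows that the values of $\delta$ at successive special steps strictly decrease.

If $a\in Z$, then $\delta=|a-c|$ has at most $|Z|-1\le1/\gamma$ possible values. If $a\notin Z$, a weight lands on $c$ and stays there. So there are at most $n_0+1/\gamma$ special steps.

*Other steps.* Every down step that is not special satisfies
$$\Phi-\Phi'\ge\gamma\wedge\delta\wedge U.\tag{5}$$
For a passive neuron this follows from Lemma 3(iii). For an active neuron with $t=c$ it holds by definition. For an active neuron with $t>c$ we have $t\ge c+\gamma$. Then $U'=U-\delta$ and $V'\le V+(\delta-\gamma)^+$, which gives (5). Up steps satisfy (5) with $V$ in place of $U$.

*Quiet runs.* Call a run of consecutive steps *quiet* if it has no special step and lowers $\Phi$ by less than $\gamma$ in total. In an active down step of a quiet run, (5) and $U\ge\delta$ imply $0<\delta<\gamma$. The same holds for active up steps. So $a\notin Z$, and a weight lands.

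No weight lands twice in a quiet run. Indeed, suppose by symmetry that a weight lands on $t\ge c$. If $t=c$, it never moves again. Let $t\ge c+\gamma$. While its value $w$ is in $(t-\gamma,t]$, the weight is above $c$ and can only move down. We have $w-t+\gamma\le\gamma\wedge U$. By (5), each step that moves the weight lowers $\Phi$ by at least $\delta\wedge(w-t+\gamma)$. This is the distance that the weight covers inside $[t-\gamma,t]$. Leaving $(t-\gamma,t]$ would therefore cost at least $\gamma$, which is impossible in a quiet run. That interval contains no target below $t$, so there is no second landing.

Thus a quiet run has at most $n_0$ active steps.

*Counting.* Cut any finite initial segment of the training greedily into maximal, possibly empty, quiet runs separated by single steps. Each separating step either is special or, together with the run before it, lowers $\Phi$ by at least $\gamma$. Since $\Phi\le2$, the number $K$ of separating steps is at most $n_0+3/\gamma$. The neuron is therefore active in at most
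$$(K+1)n_0+K<(n_0+1)(K+1)$$
steps. Summing over the first layer completes the proof. ∎

#### 2.3.3 Convergence condition in case of arbitrary targets

**Theorem 3.** Fix a fully connected single output network, a training set, a rate $\eta\in(0,1]$ and a fair order. The following are equivalent:

(a) FBP converges from all initial weights;

(b) FBP converges from a dense set of initial weights;

(c) condition (C) holds.

If they hold and $\eta=1$, the convergence is finite.

**Proof.** Clearly (a) implies (b).

*(c) implies (a).* For $\eta=1$, finite convergence follows from Theorem 2 and fairness. Let $\eta<1$, $r=0$ and $c=\beta$. By Theorem 1, $\sum e_s<\infty$.

Fix a neuron in any layer. When it is forced, $\delta\le e_s$, because $\underline z\le y\le\overline z$. By Lemma 3, the increases of its $\Phi$ are summable. Since $\Phi\ge0$, its decreases are summable too.

Each move of a weight $w$ of this neuron has an inward part, towards $c$, of length $h\wedge|w-c|$. This may be followed by an outward part beyond $c$. By Lemma 3, the inward part is at most

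- $(\eta/\kappa)(\Phi-\Phi')$ if the neuron is active;
- $\eta e_s$ if it is forced;
- $\Phi-\Phi'$ if it is passive.

So the inward parts are summable. The change of $|w-c|$ equals the outward part minus the inward part, and $|w-c|\le1$. Hence the outward parts are summable as well, and every weight converges. By fairness, continuity and $e_s\to0$, the limit fits every pattern.

*(b) implies (c).* Suppose that (C) fails. If a target lies outside its input range, no weights fit the data. So assume that all targets lie in their ranges. By compactness,
$$\Delta:=\min_{c\in[0,1]}\max_m|t^m-\pi_m(c)|>0.$$

We first show that the spread $\overline w-\underline w$ of a first-layer neuron never increases. Consider a down step. Two weights that both exceed $t$, or both do not, move no further apart. Let $w_j>t\ge w_k$. By (1), $a$ lies in $[\pi(\underline w),\pi(\overline w)]$, and so does $t=\pi(t)$. Hence $\delta\le\overline w-\underline w$, and
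$$-(\overline w-\underline w)\le-h\le w_j'-w_k'\le w_j-w_k.$$
Up steps are symmetric.

Let $\sigma$ be the largest initial spread in the first layer, and consider the weights at any step. Replace all weights of the $i$-th first-layer neuron by the midpoint $u_i$ of their range. This changes the network output by at most $\sigma/2$. The modified output on $x^m$ is
$$F(\pi_m(u_1),\dots,\pi_m(u_{n_1})),$$
where $F$ is the function computed by the later layers.

Sugeno integrals commute with projections onto intervals, a consequence of their known min- and max-homogeneity [11]. Here is a direct check for a neuron $S$ of the form (1). The map $\pi_m$ is idempotent and preserves $\vee$ and $\wedge$. Applying it componentwise,
$$\pi_m(S(z))=\pi_m(S(\pi_m z))=S(\pi_m z),$$
where the last equality uses (2).

The modified output is therefore $\pi_m(F(u))$, and $F(u)$ does not depend on $m$. So at every step some pattern has error at least $\Delta-\sigma/2$. Thus FBP fails to converge on the nonempty open set of initial weights with $\sigma<2\Delta$. ∎

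### 2.4 Convergence conditions for other networks

#### 2.4.1 Multiple output networks

Let the network be fully connected, with $L\ge2$ and any number of outputs. Each pattern has one target per output. We train one output at a time: a step presents a pattern together with an output neuron, whose activation and target serve as $y$ and $t$. Assume that every such pair recurs infinitely often.

**Corollary 1.** For $0<\eta\le1$, we have $\sum e_s<\infty$ from all initial weights if and only if there is $c\in[0,1]$ such that, for every $m$, all targets of pattern $m$ equal $\pi_m(c)$.

**Proof.** The first-potential bound of Theorem 1 and the proof of Theorem 2 use only one fact about the later layers: $y$ lies between the least and the greatest first-layer activation. They give sufficiency.

For necessity, start with all first-layer weights equal. They remain equal, every output on $x^m$ is $\pi_m(w)$, and the common value $w$ moves by at most $\eta e_s$ per step. So $w$ tends to some $c$. Since $e_s\to0$ and every pair recurs, all targets of pattern $m$ equal $\pi_m(c)$. ∎

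For this training scheme, then, the equivalued target vectors considered in [3] are the only ones for which such a guarantee is possible.

#### 2.4.2 Hierarchical networks

A hierarchy of criteria is usually not fully connected. Consider any acyclic single output network of $N$ neurons of the form (1), in which every input has a path to the output. Parts (i) and (ii) of Lemma 2 remain valid, since their proofs do not use full connection.

**Theorem 4.** For every such network, every training set and all initial weights:

(i) for a constant rate $\eta\in(0,1]$ and any order, $\sum_s(e_s-\Gamma-\eta)^+\le N/\eta$;

(ii) if epoch $k$ presents each pattern once with rate $\eta_k\in(0,1]$, where $\eta_k\to0$ and $\sum\eta_k=\infty$, then $\limsup e_s\le\Gamma$.

In case (ii), condition (C) implies $e_s\to0$. For a common target the converse holds too.

**Proof.** Write $\eta(s)$ for the rate at step $s$. Fix $r>0$ and suppose that $\eta(s)\le r$ for $s\ge s_0$. In those steps $h\le r$, so by Lemma 2(i) no $U$ or $V$ increases.

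Consider such a down step with $e_s>\rho$. Then $y>t+\Gamma\ge\underline x$. On a path from a smallest input to the output, take the first neuron with $a\ge y$. It is active and has $d\ge e_s-\rho$. By Lemma 2(ii), the sum of $U+V$ over all neurons drops by at least $\eta(s)(e_s-\rho)$. Up steps are symmetric, so
$$\sum_{s\ge s_0}\eta(s)(e_s-\Gamma-r)^+\le N.\tag{6}$$
Taking $r=\eta$ proves (i).

For (ii) we use a crossing argument familiar from gradient methods [12]. Let $H_k$ be the largest error over the patterns at the start of epoch $k$. During that epoch each weight moves by at most $M\eta_k$. So $H_{k+1}$ and the largest $e_s$ of the epoch are both within $M\eta_k$ of $H_k$. For any $r>0$, (6) shows that $f_k=(H_k-\Gamma-2r)^+$ satisfies $\sum\eta_kf_k<\infty$.

Suppose that $f_k\ge2\theta>0$ for infinitely many $k$. For each such $k$, let $k'\ge k$ be least with $\eta_k+\dots+\eta_{k'}\ge\theta/M$. Then $f_j\ge\theta$ for $k\le j\le k'$, so $\sum_{j=k}^{k'}\eta_jf_j\ge\theta^2/M$. This contradicts summability. Hence $f_k\to0$. Since $r$ is arbitrary, (ii) follows.

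Under (C) we have $\Gamma=0$. Conversely, $e_s\to0$ forces a common target to lie in every input range, which gives (C). ∎

## 3. Examples

The following trajectories are computed exactly. They show how far the theorems can be improved.

### 3.1 Single training pattern

Take a fully connected network with two inputs and all weights equal to $1$. Let $x=(0,\varepsilon)$ and $t=0$, where $0<\varepsilon\le1/2$. The common weight $w$ obeys
$$e_s=w\wedge\varepsilon,\qquad w'=w-\eta e_s.$$
So $w\to0$ and $\sum e_s=1/\eta$. For one hidden layer and $\eta\le1/2$, bound (3) is therefore optimal within a factor of $8$.

For $\eta<1$ the target is never reached exactly. For $\eta=1$ it is reached after $\lceil1/\gamma\rceil$ corrections, where $\gamma=\varepsilon$. So the dependence on $\gamma$ cannot be removed from Theorem 2.

### 3.2 Multiple training patterns

Take a fully connected network with two inputs. For $0\le g\le1$, present alternately
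$$x^1=(1,0),\quad t^1=\tfrac{1-g}2\qquad\text{and}\qquad x^2=(0,1),\quad t^2=\tfrac{1+g}2.$$
Here $\Gamma=g$. If every first-layer neuron has weights $(w_1,w_2)$, the two outputs are $w_1$ and $w_2$. In particular, the data can be fitted exactly.

Choose $A\ge0$ such that $e=A+g/2$ is positive, $(1-\eta)e<g$, and the initial weights
$$(w_1,w_2)=\big(\tfrac12+A,\ \tfrac12-A+\eta e\big)$$
lie in $[0,1]$. Both exceed $t^1$, so the first step has error $e$ and produces $(\frac12+A-\eta e,\ \frac12-A)$. Both of these are below $t^2$, so the second step has error $e$ and restores the initial weights. The error is therefore $e$ for ever. There are three consequences.

1. Let $\eta<1$ and $0<g\le(1-\eta)/2$. Every $e\in[g,g/(1-\eta))$ is allowed. Hence $E(\eta)=\Gamma/(1-\eta)$, and the upper bound in (4) is sharp.
2. Let $\eta=1$ and $g>0$. Then $A=1/2$ is allowed. An arbitrarily small difference between two targets can cause a permanent error above $1/2$.
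3. Let the rule be run with $\eta>1$, and let $g=0$. Then $A=1/(2\eta)$ is allowed. So the range $\eta\le1$ in Theorem 3 cannot be enlarged, even for a common target.

### 3.3 Comparison of hierarchical and fully connected networks

Let $0<\eta\le1$. Take three hidden neurons, each with two inputs of its own, feeding one output neuron. The common target is $1/2$. We subtract $1/2$ from all values, so that the target becomes $0$.

Set the output weights to $0$; they never move. Give both weights of hidden neuron $i$ the value $\omega_i$. Every neuron then outputs the projection of its common weight onto the range of its inputs, an operation that commutes with reversing all signs. Put
$$A=\frac\eta4,\qquad D=A\Big(1-\frac\eta2\Big),\qquad G=\frac{A+D}\eta=\frac12-\frac\eta8.$$

Start from $(\omega_1,\omega_2,\omega_3)=(A,D,-D)$ and present the input pairs
$$\big(-\tfrac12,\tfrac A2\big),\qquad(G,G),\qquad\big(\tfrac12,\tfrac12\big).$$
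The hidden activations are $\eta/8$, $G$ and $1/2$, and the output is $\eta/8$. The down step produces $(D,-A,-D)$, so that
$$(\omega_2',\omega_3',\omega_1')=-(A,D,-D).$$

This is the initial state with the neurons shifted cyclically and the signs reversed. Apply the same shift and reversal to the pattern, and continue. After six steps the state and the pattern repeat, and every step has error $\eta/8$.

In the original scale each of the six patterns contains the inputs $0$ and $1$, so (C) holds. Thus Theorem 3 needs full connection, and the term $\eta$ subtracted in Theorem 4(i) is optimal within a factor of $8$.

## 4. Conclusions

For fully connected single output networks of any depth, we have shown the following about the unmodified FBP algorithm.

1. For $0<\eta\le1$ and any fair order, convergence from all initial weights is equivalent to condition (C), which can be checked in linear time.
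2. Under (C), the number of corrections at $\eta=1$ is bounded by a polynomial in $n_0$, $n_1$ and $1/\gamma$. For $\eta<1$ the total error is bounded in terms of the depth and the rate alone.
3. For every training set and $\eta<1$, the worst-case limiting error lies in $[\Gamma,\Gamma/(1-\eta)]$, and the upper end is attained for suitable data.

In general hierarchies a constant rate may fail even under (C). Training by epochs with vanishing, nonsummable rates then still drives the error to zero.

Some questions remain open. We do not know whether the exponential dependence on depth in the width-independent part of (3) is necessary. When (C) fails, particular initial weights may still lead to convergence, and we have not described them. For hierarchies with different targets we have proved only the sufficiency of (C) in Theorem 4(ii).

## Appendix 1: Notation list

| Symbol | Meaning |
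|---|---|
| $L$, $n_0$, $n_l$ | number of layers of neurons, number of inputs, width of layer $l$ |
| $(x^m,t^m)$, $M$ | the $m$-th training pattern, number of patterns |
| $\underline z$, $\overline z$ | least and greatest component of a vector $z$ |
| $a$, $y$ | activation of a neuron, network output |
| $\delta$, $e_s$ | error signal of a neuron, output error at step $s$ |
| $\eta$, $\kappa$ | learning rate, $\eta\wedge(1-\eta)$ |
| $\pi_m$ | projection onto the input range of pattern $m$ |
| $\alpha$ | least target lying below its pattern's largest input |
| $\beta$ | greatest target lying above its pattern's smallest input |
| $\Gamma$ | largest distance of a target from $\pi_m(\alpha)$ or $\pi_m(\beta)$ |
| $p$, $q$ | $\alpha\wedge\beta$, $\beta$ |
| $r$, $\rho$ | allowance for overshoot, $\Gamma+r$ |
| $h$, $d$ | $\eta\delta$, $(\delta-\rho)^+$ |
| $U$, $V$ | excess of a neuron's weights above $q+r$ and below $p-r$ |
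| $R$, $\Phi$ | $U\vee V$, the potential $U+V+R$ |
| $\gamma$ | least gap among the data values, $0$ and $1$ |
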